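# A SHORT PROOF OF THE KUNO–KONNO–YAMAMOTO THEOREM ON CONVEX PROGRAMS WITH A MULTIPLICATIVE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the minimization of a convex function over a compact convex set, under an upper bound on the product of two convex functions that are positive on the set. Kuno, Konno and Yamamoto showed that, for a feasible problem and any ε > 0, their branch-and-bound algorithm finds an ε-optimal solution by solving finitely many convex programs. We give a direct proof for the same algorithm under the same assumptions. Termination follows from a conserved product, and ε-optimality from inspecting the last subproblem that contains a given feasible point. No master problem or parametric value function is needed. The proof also bounds the number of subproblems explicitly.

## 1 Introduction

The subject of this paper is the nonconvex problem

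$$(1.1)\qquad \left|\begin{array}{ll}\text{minimize} & f_0(x)\\ \text{subject to} & x\in X,\\ & f_1(x)\cdot f_2(x)\le 1.\end{array}\right.$$

Throughout, $f_0,f_1,f_2:R^n\to R$ are convex, $X$ is nonempty, compact and convex, and $f_1,f_2>0$ on $X$. Any other positive right-hand side can be absorbed into $f_1$.

Thach and Burkard [6] treated linear factors. For convex factors, Kuno, Konno and Yamamoto [2] proposed their Algorithm B, and their main result is that it reaches an ε-optimal solution in finitely many iterations. They obtain it in five steps:

1. The problem is lifted to a master problem with a parameter ξ (Lemma 2.1 and Theorem 2.2).
2. The value function $h(\xi)$ is shown to be infinite outside an interval (Proposition 3.1).
3. An underestimator of $h$ is built on each subinterval (Lemma 3.2).
4. A fine partition of the interval is shown to yield an ε-optimal solution ((3.4) and (3.5)).
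5. The depth of the branching tree is bounded (Theorem 3.3).

The passage from a fixed partition to a search with pruning is left implicit there.

Later work covers several factors [3], and Mittal and Schulz [4] give approximation schemes for related low-rank objectives. Closest to the present paper is the polyblock method of Tuy [7], which Tuy and Luc [8] developed for convex programs with a monotonic constraint, including multiplicative ones. See Rashwan [5] for a recent account of that method as a tree search.

In this paper we read a subproblem of Algorithm B as a box bounding $(f_1,f_2)$. Branching then divides one side of the box by the square root of its area. This is a polyblock cut, and the idea that such a cut loses no feasible point belongs to the polyblock method [7,8]. The observation that branching takes a square root of the area is, in other notation, that of [2]. Our contribution is a complete proof, pruning included, which uses these two facts in place of the parametric construction and quotes no result from any of these papers.

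The saving lies in steps 1–4, which become one short argument. Step 5, the termination statement taken alone, already has a proof of a few lines in [2]. Ours is different and counts the subproblems directly, but is of about the same length.

Section 2 states the algorithm, and Section 3 proves the theorem. Section 4, on which the proof does not depend, shows that the constant in the count cannot be lowered and extends the argument to several factors.

## 2 Problem and Algorithm

### 2.1 ε-optimal solution

Let $F$ be the feasible set of (1.1), and fix $\epsilon>0$. As in [2], a point $w\in X$ is *ε-optimal* if

$$(2.1)\qquad f_1(w)f_2(w)\le 1+\epsilon\quad\text{and}\quad f_0(w)\le f_0(x)\ \text{ for all }x\in F.$$

### 2.2 Branch-and-bound algorithm

A *box* is a pair $(p,q)$ of positive numbers, and its *area* is $pq$. The box *holds* the points $x\in X$ with $f_1(x)\le p$ and $f_2(x)\le q$. Finite convex functions on $R^n$ are continuous, so these points form a compact convex set. Every minimization below is therefore a convex program, whose minimum is attained if it is feasible.

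**Algorithm B** (Kuno, Konno and Yamamoto [2])

**Stage 1** Compute $m_i=\min\{f_i(x)\mid x\in X\}$ for $i=1,2$. Stop if $m_1m_2>1$.

**Stage 2** Begin with $z=+\infty$, no incumbent, and a list consisting of the box $(1/m_2,\,1/m_1)$. While the list is nonempty, remove any box $(p,q)$ from it and process it as follows.

1° Compute the minimum $H$ of $f_0$ over the points held by the box, with $H=+\infty$ if there are none.

2° If $H\ge z$, go to the next box.

3° If $pq\le1+\epsilon$, make a minimizer from 1° the incumbent $w$, set $z=H$, and go to the next box.

4° *Split* the box: with $r=\sqrt{pq}$, add $(p/r,\,q)$ and $(p,\,q/r)$ to the list. □

Only the notation differs from [2], where the box $(1/\xi_s,\xi_t)$ is the problem $Q(\xi_s,\xi_t)$. Its area is $\xi_t/\xi_s$, and the dividing point $\xi=\sqrt{\xi_s\xi_t}$ used there satisfies $p/r=1/\xi$ and $q/r=\xi$.

## 3 Proof of the Main Theorem

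### 3.1 Termination and ε-optimality

Let $A=1/(m_1m_2)$ be the area of the initial box, and put $L=\ln A/\ln(1+\epsilon)$.

**Theorem 3.1** *Under the assumptions following (1.1), for every $\epsilon>0$ and every order of processing the boxes:*

(i) *Algorithm* B *stops after processing at most $\max\{1,\,4L-1\}$ boxes.*

(ii) *If $F\neq\emptyset$, it stops with an incumbent. Whenever it stops with an incumbent, that point is ε-optimal.*

*Proof:* (i) At any moment, consider all boxes generated so far and not split, whether processed or not. A split replaces one of them, of area $a>1+\epsilon$, by two of area $\sqrt a$. Hence the product of their areas is always $A$. After $s\ge1$ splits there are $s+1$ of them, each of area greater than $\sqrt{1+\epsilon}$. Thus

$$(1+\epsilon)^{(s+1)/2}<A,$$

and the number of boxes generated is $2s+1<4L-1$. If no split occurs, there is at most one box.

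(ii) By 3°, an incumbent $w$ lies in $X$ and satisfies $f_1(w)f_2(w)\le1+\epsilon$ and $f_0(w)=z$. So it suffices to show that the final $z$ is at most $f_0(x)$ for each $x\in F$.

Given $x\in F$, we have $m_1m_2\le f_1(x)f_2(x)\le1$, so Stage 2 is reached. The initial box holds $x$, since $f_1(x)\le1/f_2(x)\le1/m_2$ and likewise $f_2(x)\le1/m_1$. By (i), there is a last processed box $(p,q)$ that holds $x$. If it were split, neither new box could hold $x$, as both are processed later. This would give

$$(3.1)\qquad f_1(x)f_2(x)>\frac pr\cdot\frac qr=1,$$

contrary to $x\in F$. The processing of this box therefore ends in 2° or 3°, and either step leaves $z\le H\le f_0(x)$. Since $z$ never increases, the proof is complete. □

In particular, stopping without an incumbent certifies that (1.1) is infeasible.

### 3.2 Vanishing tolerance

The limit $\epsilon\to0+$ is treated in Lemma 2.3 of [2] through the semicontinuity theory of point-to-set maps [1]. It can be read directly from (2.1).

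**Proposition 3.2** *Suppose $F\ne\emptyset$, $\epsilon_j\to0+$, and $w_j$ is $\epsilon_j$-optimal. Then every cluster point of $(w_j)$ is optimal for (1.1), and $f_0(w_j)$ tends to the optimal value.*

*Proof:* Pass to the limit in (2.1) along a convergent subsequence. The limit $w$ lies in $F$ and satisfies $f_0(w)\le f_0(x)$ for all $x\in F$. Since $X$ is compact, every subsequence has a further convergent subsequence, and the second assertion follows. □

This applies to the outputs of Algorithm B. It also applies to the points considered in that lemma, the minimizers of $f_0$ on $X$ under $f_1f_2\le1+\epsilon_j$, because they satisfy (2.1).

## 4 Worst Case and Extension

### 4.1 Number of subproblems

Define the *depth* of a box as the number of splits leading to it from the initial box. As noted in [2], a box of depth $j$ has area $A^{1/2^j}$. Let $d$ be the least nonnegative integer with $2^d\ge L$. Then no box of depth $d$ is split, which refines the bound of Theorem 3.1 (i) to $2^{d+1}-1$. This number is attained.

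**Proposition 4.1** *For every $A>1$ and $\epsilon>0$, there is an instance of (1.1) in two variables with $1/(m_1m_2)=A$ on which Algorithm* B *processes exactly $2^{d+1}-1$ boxes, whatever the order.*

*Proof:* Put $m=A^{-1/2}$, $X=[m,1/m]^2$, $f_1(x)=x_1$ and $f_2(x)=x_2$. Let $\varphi(u)=-\ln u$ for $u\ge m$, continued by its tangent line for $u<m$. Then $f_0(x)=\varphi(x_1)+\varphi(x_2)$ is convex on $R^2$.

Every generated box has $pq>1$ and $p,q\le1/m$. Hence the point $(p,q)$ lies in $X$, and $H=-\ln(pq)$. By 3°, we always have $z\ge-\ln(1+\epsilon)$. A box of area greater than $1+\epsilon$ thus has $H<z$ and is split. These are exactly the boxes of depth less than $d$. □

For $d\ge1$, as $L$ decreases to $2^{d-1}$, the bound $4L-1$ tends to $2^{d+1}-1$. The constant 4 in Theorem 3.1 therefore cannot be lowered.

### 4.2 Product of several functions

Replace the constraint of (1.1) by $f_1(x)\cdots f_k(x)\le1$, and use the same product in (2.1). A box is now $(p_1,\dots,p_k)$, with volume $v=p_1\cdots p_k$, and it holds the points $x\in X$ with $f_i(x)\le p_i$ for all $i$. Let $m_i=\min_X f_i$ and $M=m_1\cdots m_k$. Modify Algorithm B as follows:

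- Stop in Stage 1 if $M>1$, and otherwise start from the box $(m_1/M,\dots,m_k/M)$.
- In 3°, test whether $v\le1+\epsilon$.
- In 4°, create $k$ boxes, the $i$-th by dividing $p_i$ by $v^{1/k}$.

**Proposition 4.2** *Let $k\ge2$ and $\epsilon>0$. Let $f_0,\dots,f_k:R^n\to R$ be convex, with $f_1,\dots,f_k$ positive on the nonempty compact convex set $X$. Then, for every order of processing, the modified algorithm is finite and satisfies Theorem 3.1* (ii).

*Proof:* Termination follows by the depth argument of [2]. If $V$ is the initial volume, a box of depth $j$ has volume $V^{(1-1/k)^j}$, which tends to 1. The depth is therefore bounded, and so is the number of boxes.

A feasible point $x$ forces $M\le1$. It is held by the initial box, since $f_i(x)\le1/\prod_{l\ne i}m_l=m_i/M$. If a split box held $x$ and none of its $k$ new boxes did, we would have

$$f_1(x)\cdots f_k(x)>\prod_{i=1}^k\frac{p_i}{v^{1/k}}=1.$$

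With this in place of (3.1), the proof of Theorem 3.1 (ii) applies unchanged. □

Algorithms for several factors are already known [3,8], and no computational advantage over them is claimed.
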